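# Sleeping Bandits with Multiple Plays and Adversarial Availability: An Approximation Scheme and Its Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies sleeping bandits with $k$ plays among $N$ arms when an adversary controls both the losses and the availability. Efficient algorithms for multiple plays have assumed i.i.d. availability, because the general problem is computationally hard. We show that it nevertheless has an approximation scheme. For every $k$ and $\epsilon$, an algorithm running in time polynomial in $N$ and the horizon $T$ matches the best ranking up to an $\epsilon$ fraction of the available reward, plus $k(2N/k)^{O(1/\epsilon)}\sqrt T$. If the rewards of each round sum to at most $s\le k$, this gives regret $O(sT\log(2N/k)/\log T+kT^{3/4})$. Under the sparse noisy parity hypothesis, the leading term is optimal for polynomial-time algorithms. For $k=\Omega(N)$ the regret is $O(kT/\log T)$ with arbitrary bounded losses. The scheme extends to every position-weighted ranking metric.

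## 1 Introduction

A large recommendation system cannot afford to run its most accurate model on every item. A candidate generator therefore selects $k$ of the $N$ items, and only these are passed to the ranker [1]. The generator is judged by its *recall*, the fraction of the relevant items that it keeps. Since items go out of stock, it must choose from a set that changes between requests.

Yuan, Woon and Coba [2] model this task as a sleeping bandit with multiple plays. Building on [3], they obtain regret $O(kN^2\sqrt{T\log T})$ for adversarial losses and independent Bernoulli availabilities. Arbitrary i.i.d. availability can also be handled efficiently, both for one play [4] and for combinatorial actions [5, 6]. All these results need the available set to be independent of the current loss. In a marketplace this is doubtful, since the demand that makes an item relevant also sells out its substitutes.

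The assumption is made for computational reasons. Under adversarial availability, the standard benchmark is the best fixed ranking of the arms. Exponential weights over all $N!$ rankings attain $\mathrm{poly}(N)\sqrt T$ regret [7]. Doing so efficiently would yield a polynomial-time learner for DNF formulas [8], and related hardness holds for combinatorial actions [9].

Efficient algorithms are known when only two arms are available per round [10]. The work closest to ours is by Emamjomeh-Zadeh, Wei, Luo and Kempe [11], who introduced approximate regret for this problem with one play and binary losses. Their loss ratio is $N$ in general. With at most $K$ available arms it is $O(\log K)$ if one arm has zero loss, and $O(K^2)$ if two do. We know of no comparable result for multiple plays. There the obstacle is that a single comparison shows an arm is not first, whereas $k$ comparisons are needed to show it is outside the top $k$.

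This paper determines how well candidate generation can be learned in polynomial time with no assumption on availability. Its contributions are:

1. An algorithm that matches the recall of the best ranking within $\epsilon$. Its learning cost has exponent $O(1/\epsilon)$ for every $k$, and the base of that exponent is $2N/k$ (Theorem 1 and Corollary 5).
2. A multiplicative guarantee on the missed reward when the learner has a few more candidates than the benchmark (Theorem 6).
3. An extension to ordered lists, covering discounted cumulative gain and reciprocal rank (Theorem 7).
4. Conditional lower bounds that match both the exponent and the base (Theorem 8).

## 2 Motivation and Problem Setup

**Problem setup:** There are $N$ arms and $1\le k\le N$ plays. In round $t$ the adversary chooses a nonempty set $S_t\subseteq[N]$ and losses $\ell_t(i)\in[0,1]$. The learner sees $S_t$, selects $\Omega_t\subseteq S_t$ of size $k_t=\min\{k,|S_t|\}$, and observes the losses of the selected arms only. We work with the rewards $r_t(i)=1-\ell_t(i)$ and write $r_t(A)=\sum_{i\in A}r_t(i)$.

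**Assumptions:** The pair $(S_t,r_t)$ may depend arbitrarily on the past. It is chosen before the learner's random choices in round $t$. We write $\mathbb E_t$ for expectation given the past and $(S_t,r_t)$.

A *ranking* $\sigma$ is a total order on $[N]$. Let $\sigma_h(S)$ be the first $\min\{h,|S|\}$ arms of $S$ in this order. With $h$ plays, the ranking collects and misses, respectively,

$$V_T(\sigma,h)=\sum_{t=1}^T r_t(\sigma_h(S_t)),\qquad M_T(\sigma,h)=\sum_{t=1}^T r_t(S_t\setminus\sigma_h(S_t)).$$

These add up to the available reward $Z_T=\sum_t r_t(S_t)$, and $V_T/Z_T$ is the recall of $\sigma$. The regret is

$$R_T=\max_\sigma R_T(\sigma),\qquad R_T(\sigma)=\mathbb E\Big[V_T(\sigma,k)-\sum_{t=1}^T r_t(\Omega_t)\Big].\tag{1}$$

Both sides play equally many arms, so (1) is also the difference of their losses. Under the assumptions of [2], the best map from available sets to selections is the ranking by cumulative loss. Hence (1) extends the regret used there.

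## 3 Algorithm

The learner does not maintain a ranking. It maintains a linear predictor of how strongly each arm of a set deserves to be dropped. The construction has two size parameters $h\le m$: the benchmark keeps $h$ arms and the predictor keeps $m$.

**Drop polynomials:** Fix a degree $d\ge1$, a ratio $\lambda\in[1,3]$ and a margin $\mu>0$. For each $n$ with $m<n\le N$ we need a polynomial $\varphi_n$ of degree at most $d_n=\min\{d,n-1\}$ such that

$$\varphi_n(x)\le\lambda\,\mathbf 1(x\ge h)-\mu\quad(x=0,\dots,n-1),\tag{2}$$

$$\sum_{x=0}^{n-1}\varphi_n(x)\ge n-m.\tag{3}$$

Here $x$ is the number of arms ranked above a given arm in a set of size $n$. By (2), the top $h$ arms receive negative scores. By (3), the scores are large enough in total to justify dropping $n-m$ arms. These are linear constraints, so $\varphi_n$ can be found by linear programming whenever it exists.

Define coefficients $b_{n,j}$ and the mean $\bar\varphi_n$ by

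$$\varphi_n(x)=\sum_{j=0}^{d_n}b_{n,j}\frac{\binom xj}{\binom{n-1}j},\qquad \bar\varphi_n=\frac1n\sum_{x=0}^{n-1}\varphi_n(x)=\sum_{j=0}^{d_n}\frac{b_{n,j}}{j+1}.\tag{4}$$

The last equality uses $\sum_{x<n}\binom xj=\binom n{j+1}$.

**Scores:** Weight vectors have one coordinate for each pair $(A,l)$ with $l\in A\subseteq[N]$ and $2\le|A|\le d+1$. Let $i\in B\subseteq[N]$ with $|B|=n>m$. For $i\in A\subseteq B$ and $|A|=j+1$, put

$$\psi(B,i)_{A,l}=\binom{N-1}j^{1/2}\frac{b_{n,j}}{\binom{n-1}j}\Big(\mathbf 1(l=i)-\frac1{j+1}\Big),$$

and set all other coordinates to zero. The score of $i$ in $B$ is

$$u_{\mathbf w}(B,i)=\bar\varphi_n+\langle\mathbf w,\psi(B,i)\rangle.$$

**Algorithm 1: Candidate generation under adversarial availability**

*Input:* $k$; sizes $h\le m$ with $m\ge k$; drop polynomials; $\gamma\in(0,1]$; $\eta>0$. Start with $\mathbf w_1=0$. For $t=1,\dots,T$:

1. Receive $S_t$. Call Algorithm 2 on $(S_t,\mathbf w_t)$ to obtain $\mathbf y_t$ and the sets $B_t(i)$.
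2. Set $\mathbf q_t=\mathbf y_t\cdot k_t/\min\{m,|S_t|\}$.
3. With probability $1-\gamma$, play a random $k_t$-subset of $S_t$ with marginals $\mathbf q_t$, and set $\hat r_t=0$.
4. Otherwise play a uniformly random $k_t$-subset, and set $\hat r_t(i)=\frac{|S_t|}{\gamma k_t}r_t(i)\mathbf 1(i\in\Omega_t)$.
5. Update
$$\mathbf w_{t+1}=\mathbf w_t-\eta\sum_{i\in S_t:\,y_t(i)<1}\hat r_t(i)\,\psi(B_t(i),i).\tag{5}$$

**Algorithm 2: Elimination with rescoring**

*Input:* a set $S$ and a vector $\mathbf w$. Start with $B=S$ and repeat:

1. If $|B|\le m$, set $y(i)=1$ for all $i\in B$ and stop.
2. Compute $u(i)=u_{\mathbf w}(B,i)$ for all $i\in B$.
3. If some $i\in B$ has $u(i)\ge1$, choose one, record $y(i)=0$ and $B(i)=B$, remove $i$ from $B$, and return to Step 1.
4. Otherwise, writing $u_+=\max\{u,0\}$, record for every $i\in B$
$$y(i)=1-\frac{(|B|-m)\,u(i)_+}{\sum_{l\in B}u(l)_+},\qquad B(i)=B,$$
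and stop.

A polynomial of low degree cannot locate the top $h$ arms of a much larger set. It can, however, always certify that some arm should be dropped. Each removal shrinks the set on which the next scores are computed, until the polynomial is fine enough to decide among the survivors. The update then corrects each dropped arm on the set where it was dropped.

Several ingredients are borrowed. Removing one candidate and rescoring is the principle of Baldwin's voting rule. Combining learners for comparisons of a few arms appears in [11]. Polynomial approximation is a standard tool of agnostic learning [12], including its one-sided [13] and kernel [14] forms. The update is online gradient descent [15]. Step 3 of Algorithm 1 can use the mixture decomposition of [16], as in [2].

**Time complexity of Algorithm 1:** The vector $\mathbf w_t$ is stored as a list of at most $kt$ terms from (5). The inner product of $\psi(B,i)$ and $\psi(B',i')$ vanishes unless $i,i'\in B\cap B'$. In that case, with $n=|B|$, $n'=|B'|$ and $c=|\{i,i'\}|$, it equals

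$$\sum_{j=1}^{\min\{d_n,d_{n'}\}}\frac{\binom{N-1}j\,b_{n,j}\,b_{n',j}}{\binom{n-1}j\binom{n'-1}j}\binom{|B\cap B'|-c}{j+1-c}\Big(\mathbf 1(i=i')-\frac1{j+1}\Big).$$

A round evaluates at most $N^2$ scores, so round $t$ takes $O(kN^3t)$ arithmetic operations for every $d$. For rational inputs and parameters, all numbers have polynomial length. Rounding the parameters chosen below to rationals affects only constants.

## 4 Theoretical Results

Throughout, $C,C_0,C_1,\dots$ denote absolute constants.

**Theorem 1.** *For all $\epsilon,\delta\in(0,1]$, the parameters of Algorithm 1 can be chosen so that, for every adversary and every ranking $\sigma$,*

$$R_T(\sigma)\le\delta\,\mathbb E V_T(\sigma,k)+\epsilon\,\mathbb E M_T(\sigma,k)+k\,(2N/k)^{C/\sqrt{\epsilon\delta}}\sqrt T.$$

*In particular, $\delta=\epsilon$ gives $R_T\le\epsilon\,\mathbb E Z_T+k(2N/k)^{C/\epsilon}\sqrt T$.*

*Proof.* We construct the polynomials, bound the features, and then analyze the update. The first lemma shows that the required degree does not grow with the size of the set. Its proof uses the classical Jackson kernel. The scale $\sqrt{h(n-h)}$ in it is familiar from the approximate degree of threshold functions [17].

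**Lemma 2.** *Let $1\le h\le m<n$ and $\epsilon\in(0,1]$. If*

$$d\ge C_0\sqrt{\frac{m}{\epsilon(m-h+1)}},$$

*then (2) and (3) have a solution with $\lambda=1+\epsilon$ and $\mu=d^{-2}$.*

*Proof of Lemma 2.* Let $L=\lfloor d/2\rfloor+1$. Let $\xi\in[-\pi,\pi]$ be a random angle with density proportional to $(\sin(L\xi/2)/\sin(\xi/2))^4$. This expression is an even trigonometric polynomial of degree $2(L-1)\le d$. It has integral $2\pi L(2L^2+1)/3$ and is at most $(\pi/\xi)^4$. Hence

$$\Pr(|\xi|\ge v)\le\omega(v):=\min\{1,(v_0/v)^3\},\qquad v_0=2\pi/d,$$

where $\omega(0)=1$.

Define $\theta_*\in(0,\pi)$ by $n(1-\cos\theta_*)/2=h$. On the circle, let $J$ be the arc $[-\theta_*,\theta_*]$, and let $\tau(\theta)$ be the distance from $\theta$ to the nearer endpoint of $J$. Put

$$F(\theta)=\mathbb E\big[\mathbf 1_J(\theta+\xi)+32\,\omega(\tau(\theta+\xi))\big].$$

This is an even trigonometric polynomial of degree at most $d$, and so a polynomial of degree at most $d$ in $\cos\theta$. With $\tau=\tau(\theta)$, the tail bound gives

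$$\big|\mathbb E\mathbf 1_J(\theta+\xi)-\mathbf 1_J(\theta)\big|\le\Pr(|\xi|\ge\tau)\le\omega(\tau),$$

$$\mathbb E\,\omega(\tau(\theta+\xi))\ge\Pr(|\xi|<2v_0)\,\omega(\tau+2v_0)\ge\tfrac78\cdot\tfrac1{27}\,\omega(\tau),$$

$$\mathbb E\,\omega(\tau(\theta+\xi))\le\omega(\tau/2)+\Pr(|\xi|\ge\tau/2)\le16\,\omega(\tau).$$

Therefore

$$0\le F(\theta)-\mathbf 1_J(\theta)\le513\,\omega(\tau(\theta)).\tag{6}$$

For $x=0,\dots,n-1$, define $\theta_x\in(0,\pi)$ by $n(1-\cos\theta_x)/2=x+\frac12$. Then $f(x)=F(\theta_x)$ is a polynomial in $x$ of degree at most $d$, and $f(x)\ge\mathbf 1(x<h)$.

We next bound the total excess of $f$. Let $z=|x+\frac12-h|$ and $\tau=\tau(\theta_x)=|\theta_x-\theta_*|$. Taylor's theorem gives $z\le\sqrt{h(n-h)}\,\tau+n\tau^2/4$, so one of the two terms on the right is at least $z/2$. Setting $\kappa=\sqrt{h(n-h)}/d$ and $\nu=n/d^2$, we obtain

$$\omega(\tau)\le(4\pi)^3\Big(\min\{1,(\kappa/z)^3\}+\min\{1,(\nu/z)^{3/2}\}\Big).$$

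As $x$ varies, $z$ takes each value in $\{\frac12,\frac32,\dots\}$ at most twice. The first minimum sums to $O(\kappa^3)$ if $\kappa\le1$, and to $O(\kappa)$ otherwise. The second sums to $O(\nu)$. By (6),

$$X:=\sum_{x=0}^{n-1}f(x)-h\le C_1\big(\min\{\kappa,\kappa^2\}+\nu\big).$$

Take $\varphi_n=(1+\epsilon)(1-f)-d^{-2}$. If its degree exceeds $n-1$, replace it by its interpolant on $\{0,\dots,n-1\}$. Then (2) holds, and the values of $\varphi_n$ sum to $(1+\epsilon)(n-h-X)-\nu$. With $C_2=2C_1+1$, condition (3) therefore follows from

$$C_2\big(\min\{\kappa,\kappa^2\}+\nu\big)\le(m-h)+\epsilon(n-h).\tag{7}$$

Let $\Delta=m-h+1$. Since $(n-h)/n\ge\Delta/(m+1)\ge\Delta/(2m)$, the assumption on $d$ gives

$$\kappa^2\le\frac{\epsilon\Delta(n-h)}{C_0^2},\qquad\nu\le\frac{2\epsilon(n-h)}{C_0^2}.$$

If $\Delta=1$, bound the minimum in (7) by $\kappa^2$. If $\Delta\ge2$, use $C_2\kappa\le\Delta/2+C_2^2\kappa^2/(2\Delta)$ and $\Delta/2\le m-h$. In both cases (7) holds once $C_0^2\ge C_2^2+3C_2$. ∎

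The next lemma shows that every ranking is represented exactly by a short weight vector. It also shows that the total score in a set is the same for all weight vectors, including those that represent no ranking. Put

$$G=(10^4N/m)^d,\qquad\Gamma=\frac{dG}{8\mu}.$$

**Lemma 3.** *Suppose that (2) and (3) hold. For sets $B$ and $B_i$ of size greater than $m$, with $i\in B_i$:*

*(a) For every $\mathbf w$, $\ \sum_{i\in B}u_{\mathbf w}(B,i)\ge|B|-m$.*

*(b) For every ranking $\sigma$ there is a vector $\mathbf w^\sigma$ with $\|\mathbf w^\sigma\|^2\le dN/2$ such that, whenever $i\in B\subseteq S$,*

$$u_{\mathbf w^\sigma}(B,i)\le\lambda\,\mathbf 1(i\notin\sigma_h(S))-\mu.$$

*(c) For any real numbers $a_i$ indexed by distinct arms, $\ \big\|\sum_ia_i\psi(B_i,i)\big\|^2\le G\sum_ia_i^2$.*

*Proof of Lemma 3.* (a) For $l\in A$ we have $\sum_{i\in A}(\mathbf 1(l=i)-1/|A|)=0$. Thus $\sum_{i\in B}\psi(B,i)=0$, and the scores sum to $n\bar\varphi_n$, where $n=|B|$. Now apply (3).

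(b) For $|A|=j+1$, let $w^\sigma_{A,l}=\binom{N-1}j^{-1/2}$ if $l$ is the last arm of $A$ under $\sigma$, and $0$ otherwise. The sets of size $j+1$ contribute $\binom N{j+1}/\binom{N-1}j=N/(j+1)$ to the squared norm, which proves the norm bound.

Suppose that $x$ arms of $B$ precede $i$. Of the $\binom{n-1}j$ subsets of $B$ of size $j+1$ that contain $i$, exactly $\binom xj$ have $i$ last. By (4),

$$u_{\mathbf w^\sigma}(B,i)=\bar\varphi_n+\sum_{j=1}^{d_n}b_{n,j}\bigg(\frac{\binom xj}{\binom{n-1}j}-\frac1{j+1}\bigg)=\varphi_n(x).$$

If $x\ge h$, then $i\notin\sigma_h(S)$. The claim follows from (2).

(c) We first bound the coefficients. For $v\in[0,1]$, let

$$P(v)=\lambda-\mathbb E\,\varphi_n(\mathrm{Bin}(n-1,v))=\lambda-\sum_jb_{n,j}v^j.$$

By (2), $P\ge0$ on $[0,1]$. By (3) and (4), $\int_0^1P=\lambda-\bar\varphi_n\le3$.

The shifted Legendre polynomials $Q_l(v)=\sum_j(-1)^{l+j}\binom lj\binom{l+j}jv^j$ are orthogonal on $[0,1]$. They are bounded by $1$ there and have squared norm $1/(2l+1)$. So the coefficient of $Q_l$ in $P$ is at most $3(2l+1)$ in absolute value. The absolute values of the monomial coefficients of $Q_l$ sum to at most $\sum_j\binom lj2^{l+j}=6^l$. Hence

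$$\sum_{j\ge1}|b_{n,j}|\le3\sum_{l=1}^d(2l+1)6^l\le3\sum_{l=1}^d18^l\le60^d.$$

Define $\chi(B,i)$ like $\psi(B,i)$, but without the term $-1/(j+1)$. Then $\psi=\Pi\chi$, where $\Pi$ is the orthogonal projection that subtracts the mean within each block $\{(A,l):l\in A\}$. The vectors $\chi(B_i,i)$ have disjoint supports for distinct $i$. Using $(a/j)^j\le\binom aj\le(ea/j)^j$ and $n-1\ge m$, we get

$$\|\chi(B,i)\|^2=\sum_{j=1}^{d_n}b_{n,j}^2\frac{\binom{N-1}j}{\binom{n-1}j}\le60^{2d}\Big(\frac{eN}m\Big)^d\le G.$$

Since $\Pi$ does not increase norms, (c) follows. ∎

We can now bound the reward lost by the elimination procedure.

**Lemma 4.** *Suppose that (2) and (3) hold. Then Algorithm 2 returns $\mathbf y_t\in[0,1]^{S_t}$ with sum $\min\{m,|S_t|\}$. Suppose also that (5) is run from $\mathbf w_1=0$ with estimates satisfying*

$$\mathbb E_t\hat r_t(i)=r_t(i),\qquad\mathbb E_t\hat r_t(i)^2\le r_t(i)/p,$$

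*and with $\eta=2\mu p/G$. Then, for every $\sigma$,*

$$\mathbb E\sum_{t=1}^T\sum_{i\in S_t}r_t(i)(1-y_t(i))\le\lambda\,\mathbb EM_T(\sigma,h)+\frac{N\Gamma}p.\tag{8}$$

*Proof of Lemma 4.* In Step 4 of Algorithm 2, Lemma 3(a) gives $\sum_lu(l)_+\ge|B|-m>0$. Hence $0\le1-y(i)\le u(i)_+<1$ on $B$, and these $y(i)$ sum to $m$. If the procedure stops in Step 1 instead, then $|B|=\min\{m,|S_t|\}$. This proves the first claim.

Let $H_t=\{i\in S_t:y_t(i)<1\}$. Every $i\in H_t$, whether assigned in Step 3 or Step 4, satisfies $u_{\mathbf w_t}(B_t(i),i)\ge1-y_t(i)$. Subtracting Lemma 3(b) gives

$$\langle\mathbf w_t-\mathbf w^\sigma,\psi(B_t(i),i)\rangle\ge1-y_t(i)-\lambda\mathbf 1(i\notin\sigma_h(S_t))+\mu.$$

Let $\Phi_t=\|\mathbf w_t-\mathbf w^\sigma\|^2$. Expand the square in (5), and apply the last inequality together with Lemma 3(c):

$$\begin{aligned}\mathbb E_t\Phi_{t+1}-\Phi_t\le{}&-2\eta\Big(\sum_{i\in S_t}r_t(i)(1-y_t(i))-\lambda\,r_t(S_t\setminus\sigma_h(S_t))\Big)\\&+\Big(\frac{\eta^2G}p-2\eta\mu\Big)r_t(H_t).\end{aligned}$$

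The last term vanishes by the choice of $\eta$. Summing over $t$ and using $\Phi_1/(2\eta)\le dNG/(8\mu p)$ gives (8). ∎

To finish the proof of Theorem 1, take $h=k$ and $m=\lfloor(1+\delta)k\rfloor$. Then $m/(m-h+1)\le2/\delta$, so Lemma 2 applies with $d=\lceil C_0\sqrt{2/(\epsilon\delta)}\rceil$. With $\mu=d^{-2}$,

$$\Gamma=\frac{d^3}8G\le(2\cdot10^4N/k)^d\le(2N/k)^{15d}.\tag{9}$$

The estimates of Algorithm 1 satisfy the conditions of Lemma 4 with $p=\gamma k/N$. Subtract (8) from $\mathbb EZ_T$ and use $\mathbf q_t\ge\mathbf y_t/(1+\delta)$. This gives

$$\mathbb E\sum_{t=1}^T\langle r_t,\mathbf q_t\rangle\ge(1-\delta)\,\mathbb EV_T(\sigma,k)-\epsilon\,\mathbb EM_T(\sigma,k)-\frac{N\Gamma}p.\tag{10}$$

Also $\mathbb E_tr_t(\Omega_t)\ge\langle r_t,\mathbf q_t\rangle-\gamma k$. Thus

$$R_T(\sigma)\le\delta\,\mathbb EV_T(\sigma,k)+\epsilon\,\mathbb EM_T(\sigma,k)+\frac{N^2\Gamma}{\gamma k}+\gamma kT.$$

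Choose $\gamma=\min\{1,(N/k)\sqrt{\Gamma/T}\}$. If $\gamma<1$, the last two terms sum to $2N\sqrt{\Gamma T}$. If $\gamma=1$, then $R_T\le kT\le N\sqrt{\Gamma T}$ directly. The theorem follows from (9). ∎

Since the running time is polynomial for every degree, the degree may grow with the horizon.

**Corollary 5.** *Suppose that $T\ge2$ and $r_t(S_t)\le s$ for all $t$, where $s>0$ is known. Then Algorithm 1 can be tuned so that*

$$R_T\le O\bigg(\sqrt{s\min\{s,k\}}\;T\,\frac{\log(2N/k)}{\log T}\bigg)+kT^{3/4}.$$

*In particular, if $k=\Omega(N)$, then $R_T=O(kT/\log T)$ for arbitrary losses in $[0,1]$.*

*Proof.* Let $s'=\min\{s,k\}$ and $\zeta=4C\log(2N/k)/\log T$. Take $\delta=\zeta\sqrt{s/s'}$ and $\epsilon=\zeta\sqrt{s'/s}$. If $\delta>1$, then $R_T\le s'T\le\zeta\sqrt{ss'}\,T$. Otherwise apply Theorem 1, using $V_T\le s'T$, $M_T\le sT$ and $(2N/k)^{C/\zeta}=T^{1/4}$. For the last claim take $s=N$. ∎

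So when a fixed fraction of the catalogue is selected, the number of rounds needed to reach a given regret per play does not depend on $N$.

If the best ranking misses very little, a multiplicative guarantee is more informative. Extra candidates make one possible at low degree.

**Theorem 6.** *Let $1\le h\le k$, $\epsilon\in(0,1]$ and $\rho=k/(k-h+1)$. Algorithm 1 can be tuned so that, for every $\sigma$,*

$$\mathbb E\sum_{t=1}^Tr_t(S_t\setminus\Omega_t)\le(1+\epsilon)\,\mathbb EM_T(\sigma,h)+k(2N/k)^{C\sqrt{\rho/\epsilon}}\sqrt T.$$

*If $k\ge3h$, then degree $d=1$ already gives the bound $3\,\mathbb EM_T(\sigma,h)+O(N\sqrt{NT/k})$.*

*Proof.* Take $m=k$, so that $\mathbf q_t=\mathbf y_t$. Add the exploration cost $\gamma kT$ to (8) and choose $\gamma$ as before. The expected missed reward is then at most $\lambda\,\mathbb EM_T(\sigma,h)+2N\sqrt{\Gamma T}$. Lemma 2 and (9) give the first claim.

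For the second, take

$$\varphi_n(x)=\frac{3(x-h+1)}{n-h}-\frac12.$$

It satisfies (2) with $\lambda=3$ and $\mu=\frac12$. For $n>k\ge3h$, its values sum to

$$\frac{3n(n-2h+1)}{2(n-h)}-\frac n2\ge\frac32(n-2h)-\frac n2\ge n-k.$$

So (3) holds, and $\Gamma=O(N/k)$. ∎

We turn to the ranking application. Fix position weights $1\ge\alpha_1\ge\dots\ge\alpha_k\ge0$, and put $\alpha_j=0$ for $j>k$. The learner now displays an ordered list $(i_1,\dots,i_{k_t})$, earns $\sum_j\alpha_jr_t(i_j)$, and observes the rewards of the listed arms. The benchmark lists $\sigma_k(S_t)$ in the order $\sigma$. The weights $\alpha_j=1/\log_2(j+1)$ give discounted cumulative gain. With one relevant item, $\alpha_j=1/j$ gives reciprocal rank.

**Theorem 7.** *For all position weights and $\epsilon\in(0,1]$, an algorithm running in time polynomial in $N$ and $T$ has regret at most $\epsilon\,\mathbb EZ_T+(2N)^{C/\epsilon}\sqrt T$ against the best ranking.*

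*Proof.* For each $j\le k$, run Steps 1, 2 and 5 of Algorithm 1 with $j$ in place of $k$. Use the sizes and polynomials from the proof of Theorem 1 with $\delta=\epsilon$. This yields $\mathbf q_t^{(j)}\in[0,1]^{S_t}$ with sum $\min\{j,|S_t|\}$. Define

$$\mathbf v_t=\sum_{j=1}^k(\alpha_j-\alpha_{j+1})\,\mathbf q_t^{(j)}.$$

For every $A\subseteq S_t$,

$$\sum_{i\in A}v_t(i)\le\sum_{j=1}^k(\alpha_j-\alpha_{j+1})\min\{j,|A|\}=\alpha_1+\dots+\alpha_{|A|},$$

with equality for $A=S_t$. By the Hardy–Littlewood–Pólya theorem [18], these conditions imply that $\mathbf v_t$ is the image of $(\alpha_1,\dots,\alpha_{|S_t|})$ under a doubly stochastic matrix. Find such a matrix by linear programming and take its Birkhoff decomposition. This gives a random list in which arm $i$ has expected position weight $v_t(i)$.

Display this list with probability $1-\gamma$, and a uniformly random list otherwise. Give all $k$ copies the estimates $\hat r_t$ of Algorithm 1. Then (10) holds for each copy, with $p=\gamma k/N$ and with $\Gamma$ replaced by the common upper bound $(2N)^{15d}$.

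The benchmark earns $\sum_j(\alpha_j-\alpha_{j+1})V_T(\sigma,j)$. These coefficients are nonnegative and sum to at most $1$. Combining the $k$ instances of (10) therefore bounds the regret by $\epsilon\,\mathbb EZ_T+N^2\Gamma/(\gamma k)+\gamma kT$. Choose $\gamma$ as before. ∎

Finally, we show that the logarithmic rate cannot be improved, under standard hardness assumptions. In the *noisy parity* problem one receives examples $(I,b)$, with the sets $I\subseteq[n]$ drawn independently, and must distinguish two cases.

- In the *random* case, the bits $b$ are uniform and independent of everything else.
- In the *planted* case, a uniformly random $U\subseteq[n]$ is drawn once. Each $b$ is the parity of $|I\cap U|$, flipped independently with probability $1/4$.

In the *dense* version, $I$ is a uniformly random subset. The best known running time is $2^{O(n/\log n)}$ [19]. In the *$D$-sparse* version, $I$ is a uniformly random set of size $D$.

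**Sparse noisy parity hypothesis:** There are constants $c>0$ and $D_0$ such that, for every fixed even $D\ge D_0$, no randomized polynomial-time algorithm solves the $D$-sparse problem with constant advantage from $n^{cD}$ examples.

Assumptions of this type go back to Feige [20] and Alekhnovich [21]. Known polynomial-time algorithms need about $n^{D/2}$ examples; see [22] for an overview. Noisy parities have been used to prove hardness of learning threshold functions [12, 23], and our reduction is in that spirit.

**Theorem 8.**

*(a) Under the sparse noisy parity hypothesis, there is $c_1>0$ with the following property. Fix an integer $a\ge1$. Let $1\le s(n)\le k(n)\le n^{O(1)}$ be efficiently computable integers with $k(n)\to\infty$, and put $N=nk$ and $T=n^a$. Then no polynomial-time algorithm guarantees*

$$R_T\le\frac{c_1sT}a=c_1\,sT\,\frac{\log(N/k)}{\log T}$$

*for all large $n$ and all sequences with $r_t(S_t)\le s$. This holds even if the adversary is oblivious, and the learner observes all rewards and may play up to $(1+c_1/a)k$ arms.*

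*(b) Let $c'>0$. Suppose that, for $N=2k$, an algorithm running in time polynomial in $N$ and $T$ guarantees $R_T=O(kT/(\log T)^{1+c'})$, uniformly in $k$ and $T$. Then, for even $n$, dense noisy parity can be solved with advantage $\Omega(1/n)$ in time $2^{O(n^{1/(1+c')})}$.*

*Proof.* Both parts use one construction. Let $D\le k$ be even, suppose that all examples have $|I|\le D$, and put $L=\lfloor k/D\rfloor\ge k/(2D)$. Create three kinds of arms:

- $L$ *copies* of each of the $n$ variables;
- a *ladder* of $D$ rungs, with $L$ arms on each rung;
- $k-DL$ *fillers*.

This uses $nL+k$ arms. Any further arms are never available.

An example $(I,b)$ becomes one round. The fillers, the ladder and the copies of the variables in $I$ are available. Put $\beta=s/(2k)$. Fillers and copies have reward $\beta$, and each arm on rung $j$ has reward $\beta(1+(-1)^{j+b})$. All rewards lie in $[0,1]$. Since $D$ is even, their total is $\beta(k+|I|L)\le s$.

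In the random case, every available arm has expected reward $\beta$ given the past and the available set. A learner that plays at most $(1+\frac1{32D})k$ arms therefore earns, per round and in expectation, at most

$$\frac s2+\frac s{64D}.\tag{11}$$

In the planted case, rank the fillers first, then the copies of the variables in $U$, then rungs $1,\dots,D$, and then all remaining arms. With $x=|I\cap U|$, this ranking selects the fillers, $xL$ copies and the first $D-x$ rungs. Its reward is

$$\beta k+\beta L\sum_{j=1}^{D-x}(-1)^{j+b}.$$

The sum is zero if $x$ is even. If $x$ is odd, it equals $(-1)^{1+b}$, which has mean $\frac12$. So the ranking earns $s/2+\frac12\beta L\Pr(x\text{ odd})$ in expectation.

In the sparse version, $\Pr(x\text{ odd})=\frac12$. In the dense version we will take $L=k/D$, and $\Pr(x\text{ odd})=\frac12(1-2^{-n})\ge\frac14$. In both cases the ranking earns at least $s/2+s/(16D)$. If the learner guarantees $R_T\le sT/(32D)$ on every fixed sequence, it earns per round and in expectation at least

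$$\frac s2+\frac s{32D}.\tag{12}$$

Run the learner on $T$ examples, and answer "planted" with probability equal to its total reward divided by $sT$. By (11) and (12), this test has advantage at least $1/(64D)$.

For (a), let $D$ be the smallest even integer with $D\ge\max\{2,D_0,a/c\}$. Then $D\le c_2a$, where $c_2$ depends only on $c$ and $D_0$. Put $c_1=1/(32c_2)$. For large $n$ we have $D\le k$, $nL+k\le N$ and $T\le n^{cD}$. The test runs in time polynomial in $n$ and has constant advantage, contradicting the hypothesis.

For (b), take $D=k=s=n$, so that $L=1$ and $N=2n$. The assumed regret is at most $sT/(32D)$ for some $T=2^{O(n^{1/(1+c')})}$. The test then has the stated time and advantage. ∎

In the range of part (a) with $T\ge k^5$, Corollary 5 and Theorem 8 match. Under the hypothesis, the best regret attainable in polynomial time is therefore

$$\Theta\bigg(sT\,\frac{\log(N/k)}{\log T}\bigg).$$

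## 5 Conclusion and Future Work

Candidate generation can be learned efficiently without a model of availability. For any number of plays, the recall of the best ranking can be approached within any fixed $\epsilon$ after polynomially many rounds. The same holds for position-weighted ranking metrics. The cost is governed by $(N/k)^{\Theta(1/\epsilon)}$, where the upper bound is unconditional and the lower bound rests on the hardness of sparse noisy parity.

Two gaps remain. When the available reward $s$ greatly exceeds $k$, the upper bound of Corollary 5 is larger than our lower bound by a factor $\sqrt{s/k}$. The lower bound also does not cover a bounded number of plays. On the practical side, we have not optimized the constants or run experiments. The degree-one rule of Theorem 6 needs only an $N\times N$ table and is the natural version to test first.
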